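# Optimal Robin-Schwarz parameters for elliptic control problems and the Zolotarev problem on complex arcs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exact asymptotics of the Zolotarev numbers of two disjoint $C^{1,\alpha}$ arcs of the complex plane, with a positive continuous weight. The result extends to exponentially varying analytic weights on analytic arcs, provided each equilibrium measure lives on one subarc and has a positive density. We apply it to the Robin-Schwarz algorithm for elliptic optimal control on two half-planes, with or without overlap, when each of $n$ subdomain solves has its own complex parameter. The best possible error reduction lies between $e^{-n\gamma}$ and $1/\sinh(n\gamma)$, explicit parameters achieve the upper bound, and the optimum is asymptotic to $We^{-n\gamma}$. Both $\gamma$ and $W\in(1.83,2)$ are given explicitly.

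## 1 Introduction

For $\nu>0$, consider the control problem

$$\min_u\ \int|y-y_d|^2dx+\nu\int|u|^2dx,\qquad -\Delta y=f+u .$$

Benamou [2] observed that the state $y$ and the adjoint state $p=-\nu u$ combine into one unknown $w=y+ip/\sqrt\nu$, which solves

$$-\Delta w-\frac{i}{\sqrt\nu}\,w=f-\frac{i}{\sqrt\nu}\,y_d. \tag{1}$$

As in the work of Delourme, Halpern and Nguyen [9], we cover the plane by $\Omega_1=\{x<L/2\}$ and $\Omega_2=\{x>-L/2\}$, where $L\ge0$ is the overlap. Equation (1) is solved alternately in $\Omega_1$ and $\Omega_2$. The $j$-th solve uses the Robin condition

$$(\partial_{\mathbf n}+\ell_j)\,w^j=(\partial_{\mathbf n}+\ell_j)\,w^{j-1},$$

and it is well posed if $\ell_j$ lies in the sector $\mathcal A=\{-\pi/4<\arg\ell<0\}$. When all the $\ell_j$ are equal, this is the algorithm of [3, 9].

After a Fourier transform along the interface, the $j$-th solve multiplies the amplitude of the error at frequency $k$ by $-\delta(\ell_j,k)$, where

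$$\delta(\ell,k)=e^{-\omega(k)L}\,\frac{\omega(k)-\ell}{\omega(k)+\ell},\qquad \omega(k)=\sqrt{k^2-\frac{i}{\sqrt\nu}}\in\mathcal A .$$

Let $0<k_{\min}<k_{\max}$. The best that the algorithm can do in $n$ solves is therefore

$$\delta_n^*=\inf_{\ell_1,\dots,\ell_n\in\mathbb C}\delta_n(\ell_1,\dots,\ell_n),\qquad \delta_n(\ell_1,\dots,\ell_n)=\sup_{k_{\min}\le k\le k_{\max}}\ \prod_{j=1}^n|\delta(\ell_j,k)|. \tag{2}$$

The case $n=1$ is treated in [9] and [8], building on the theory of homographic best approximation of [4]. For two-sided conditions ($n=2$), small-overlap asymptotics are given in [10]. For real equations, cycles of parameters were introduced by Douglas and Huang [11] and by Gander and Golub [12].

Our purpose is to treat (2) for every $n$. Since $\omega(k)$ describes an arc of hyperbola, (2) is a weighted form of Zolotarev's third problem, which asks for the rational function that is smallest on a set $E$ relative to its size on a set $F$. That problem is solved exactly for two real intervals (see [1]) and for two disks [17]. For general sets, Gonchar [13] found the $n$-th root asymptotics. Bounds within a constant factor are known for regions with regular boundaries (see [15]), and numerical solutions are computed in [19]. To our knowledge, the asymptotic constant was not known for two arcs that do not lie on a common line or circle.

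Arcs are already delicate for polynomials. Widom [21] predicted a universal factor 2, which fails for circular arcs [18]. A corrected constant was conjectured in [6] and established for analytic arcs in [5], using the duality theory of linear approximation. Our constant has the same structure, but with free poles we have neither this duality nor the alternation theorem of the real case. We obtain the lower bound instead from a localized version of Visser's inequality [20].

Section 2 contains these general results. Sections 3 and 4 apply them to (2), by means of an identity that carries the potential theory of the hyperbola to the real axis. All statements on the Schwarz algorithm concern the half-plane model (2). We do not claim an exact formula for $\delta_n^*$ at fixed $n\geq 2$, nor uniqueness of the best parameters.

## 2 General results for two arcs

Let $E,F\subset\mathbb C$ be disjoint rectifiable Jordan arcs, and let $\mathcal R_n$ be the set of rational functions of degree at most $n$. For a positive weight $v$, the Zolotarev numbers are

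$$Z_n(E,F;v)=\inf_{r\in\mathcal R_n}\|v\,r\|_E\,\|v/r\|_F ,$$

where the norms are uniform norms.

Let $D$ be the complement of $E\cup F$ in the Riemann sphere. Let $\Phi$ map $D$ conformally onto an annulus $1<|\zeta|<R$, with $E$ corresponding to the inner circle. Its inverse $\Psi$ is continuous up to the boundary, and we use it to regard functions on $D$, $E$ or $F$ as functions of $\zeta$. We write $\langle f\rangle_\rho$ for the mean of $f$ on $|\zeta|=\rho$. The images under $\Psi$ of the normalized arc length on the two circles are the equilibrium measures $\mu_E,\mu_F$ of the condenser (see [16]). With $|\Phi|$ extended by continuity,

$$\int\log|z-s|\,d(\mu_E-\mu_F)(s)=\log|\Phi(z)|-\log|\Phi(\infty)|. \tag{3}$$

Each interior point of an arc has two preimages under $\Psi$. They are exchanged by an orientation-reversing involution $\iota$ of the corresponding circle. By the F. and M. Riesz theorem [14], $\iota$ is absolutely continuous and $\iota'\neq0$ almost everywhere, the derivative being taken in the angular variable. Set

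$$\vartheta=\frac1{1+|\iota'|},\qquad W_E=\exp\big\langle\log(1/\vartheta)\big\rangle_1,\qquad S_E=W_E\,\exp\int\log v\,d\mu_E ,$$

and define $W_F,S_F$ in the same way on the outer circle. The numbers $\vartheta$ and $\vartheta\circ\iota=1-\vartheta$ are the fractions of $\mu_E$ carried by the two sides of $E$, and

$$\log W_E=-\int\big(\vartheta\log\vartheta+(1-\vartheta)\log(1-\vartheta)\big)\,d\mu_E. \tag{4}$$

Thus $1<W_E\le2$, with equality exactly when $\vartheta=1/2$ almost everywhere.

**Theorem 1.** *Let $v$ be positive and continuous on $E\cup F$. Then*

$$\liminf_{n\to\infty}R^nZ_n(E,F;v)\ge S_ES_F .$$

*If both arcs are of class $C^{1,\alpha}$ for some $\alpha>0$, then $R^nZ_n(E,F;v)\to S_ES_F$.*

For two real intervals and $v=1$, this is the classical relation $Z_n\sim4R^{-n}$. The overlap in (2) produces a weight that varies with $n$, and then only a part of each arc may be active.

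**Theorem 2.** *Let $\tilde E,\tilde F$ be disjoint analytic arcs. On their union, let $Q$ be real analytic and let $v$ be positive and continuous. Assume that there are subarcs $E\subset\tilde E$, $F\subset\tilde F$ and probability measures $\sigma_E,\sigma_F$ on them with the following properties.*

- *Their densities are continuous and positive at the interior points of $E$ and $F$.*
- *The potential $U(z)=\int\log|z-s|\,d(\sigma_E-\sigma_F)(s)$ is continuous.*
- *For some constants $c_E,c_F$, we have $U-Q\le-c_E$ on $\tilde E$ and $-U-Q\le-c_F$ on $\tilde F$, with equality exactly on $E$ and $F$.*

*Then, with $v_n=ve^{-nQ}$ and with $S_E,S_F$ computed for the pair $(E,F)$,*

$$e^{n(c_E+c_F)}Z_n(\tilde E,\tilde F;v_n)\to S_ES_F .$$

We prove the two theorems together. For Theorem 1, we take $\tilde E=E$, $\tilde F=F$, $Q=0$, $\sigma_E=\mu_E$ and $\sigma_F=\mu_F$, so that $c_E+c_F=\log R$ by (3). In both cases the function

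$$\Theta(z)=\exp\int\log(z-s)\,d(\sigma_E-\sigma_F)(s)$$

is holomorphic and zero-free in $D$. It satisfies $|\Theta|=e^U$ and has winding number one on the circles $|\zeta|=\rho$.

Let $G_*$ be a zero-free holomorphic function in $D$ such that $\log|G_*|$ is the Poisson integral of $\log(\vartheta/v)$ on the inner circle and of $\log\big(v/(S_ES_F\vartheta)\big)$ on the outer one. It exists because the two means are equal.

**Proposition 1.** *Under the assumptions of Theorem 2, or of the second part of Theorem 1, the following holds.*

*(a) For every sequence $r_n\in\mathcal R_n$ that attains the limit, locally uniformly in $D$,*

$$\frac{r_n}{r_n(\infty)\,\Theta^n}\to\frac{G_*}{G_*(\infty)} .$$

*The normalized counting measures of the zeros and of the poles of $r_n$ tend to $\sigma_E$ and $\sigma_F$.*

*(b) Suppose that $\tilde F=-\tilde E$, that $v$ and $Q$ are even, and that $\sigma_F$ is the reflection of $\sigma_E$. Then*

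$$\inf_{\ell_1,\dots,\ell_n}\Big\|v_n\prod_{j=1}^n\frac{z-\ell_j}{z+\ell_j}\Big\|_{\tilde E}\sim S_E\,e^{-nc_E},$$

*and this remains true if the $\ell_j$ are confined to a given neighborhood of $E$.*

The roles of $E$ and $F$ are exchanged by replacing $(\Phi,\Theta,r)$ with $(R/\Phi,1/\Theta,1/r)$, so we usually argue on $E$ only. On the unit circle, write

$$\Lambda=\frac{\Theta\circ\iota}{\Theta}=e^{-i\psi},\qquad\text{where }\psi'>0\text{ almost everywhere.} \tag{5}$$

Let us justify the sign of $\psi'$. In Theorem 1, $\Theta$ is a multiple of $\zeta$, so $\psi'=1+|\iota'|$.

In Theorem 2, write $E=\Xi([-1,1])$ with $\Xi$ conformal near $[-1,1]$, and put $z=\Xi\big((t+1/t)/2\big)$. By reflection, $\zeta$ is a conformal function of $t$ near $|t|=1$, and $\iota$ becomes $t\mapsto1/t$. Since $U=Q-c_E$ is real analytic on $|t|=1$, the function $\Theta$ continues holomorphically and without zeros across this circle. For $t=e^{i\theta}$, the derivative $d\psi/d\theta$ is the sum of the radial derivatives of $U$ at $e^{i\theta}$ and $e^{-i\theta}$, that is, $2\pi\,d\sigma_E/d\theta$. Hence $\psi$ is analytic in $\theta$, and $\psi'>0$ except possibly at $\theta=0$ and $\theta=\pi$.

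### The lower bound

Visser's inequality [20] bounds the sum of the moduli of the two extreme coefficients of a polynomial by its maximum on the unit circle. The next lemma is a pointwise analogue.

**Lemma 1.** *Let the functions $f_n$ be holomorphic in $1<|\zeta|<\rho$, continuous on the closure, uniformly bounded, and locally uniformly convergent to $f$. Assume that, on the unit circle,*

$$v|f_n|\le1,\qquad f_n\Lambda^{-n}=\kappa_n\,(f_n\circ\iota),$$

*where $|\kappa_n|=1$ and $\kappa_n\to\kappa$ almost everywhere. Then*

$$v\,\big(|f|+|f\circ\iota|\big)\le1\quad\text{almost everywhere.} \tag{6}$$

*Consequently $\langle\log|f|\rangle_1\le-\log S_E$, with equality only if $|f|=\vartheta/v$ almost everywhere. The index $n$ may be restricted to a subsequence.*

*Proof.* The symbol $\rightharpoonup$ denotes weak-$*$ convergence in $L^\infty$ of the unit circle. This convergence is preserved by composition with $\iota$. The Laurent coefficients converge, so $f_n\rightharpoonup f$. We claim that

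$$f_n\Lambda^{jn}\rightharpoonup0\qquad\text{for every integer }j\ge1. \tag{7}$$

By density, it suffices to test against a bounded function $\chi$ that vanishes outside a set $\{1/M\le\psi'\le M\}$. Choose a Schwartz function $\mathcal K$ whose transform $\hat{\mathcal K}(\xi)=\int\mathcal K(s)e^{-is\xi}ds$ equals $1$ on $[j/M,jM]$ and vanishes for $\xi\le j/(2M)$. In the angular variable $\theta$, set

$$\chi_n=\chi\Lambda^{jn},\qquad\tilde\chi_n(\theta)=\int\mathcal K(s)\,\chi_n(\theta+s/n)\,ds .$$

For fixed $s$, continuity of translations and dominated convergence give $\chi_n(\cdot+s/n)-e^{-ijs\psi'}\chi_n\to0$ in $L^1$. Therefore $\tilde\chi_n-\chi_n\to0$ in $L^1$. On the other hand, if $c_{n,l}$ are the Laurent coefficients of $f_n$, then

$$\int f_n\tilde\chi_n\,d\theta=\int\chi_n(\theta)\sum_l\hat{\mathcal K}(l/n)\,c_{n,l}\,e^{il\theta}\,d\theta .$$

Only the indices $l\ge nj/(2M)$ occur, and for these $|c_{n,l}|\le C\rho^{-l}$. This proves (7). The same argument with $f_n=1$, together with conjugation, gives $\Lambda^{jn}\rightharpoonup0$ for all $j\ne0$.

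Since $\Lambda\circ\iota=1/\Lambda$, we have $f_n\Lambda^{-jn}=\kappa_n\,(f_n\Lambda^{(j-1)n})\circ\iota$. The limit of this sequence is $\kappa\,(f\circ\iota)$ for $j=1$, and $0$ for $j\ge2$. For $0<s<1$ and real $\varphi$, consider the Poisson kernel

$$\Pi_n=\sum_{j\in\mathbb Z}s^{|j|}e^{ij\varphi}\Lambda^{-jn}\ge0 .$$

We have shown that $\Pi_n\rightharpoonup1$ and $f_n\Pi_n\rightharpoonup f+se^{i\varphi}\kappa\,(f\circ\iota)$. Since $v|f_n\Pi_n|\le\Pi_n$, it follows that

$$v\,\big|f+se^{i\varphi}\kappa\,(f\circ\iota)\big|\le1\quad\text{almost everywhere.}$$

Letting $(s,\varphi)$ run through a countable dense set gives (6).

Finally, a change of variable gives $\langle v|f|/\vartheta\rangle_1=\langle v|f|+v|f\circ\iota|\rangle_1\le1$. The last assertion follows from the strict concavity of the logarithm. ∎

**Lemma 2.** *Let $r_n\in\mathcal R_n$ and $\lambda_n=e^{n(c_E+c_F)}\|v_nr_n\|_E\|v_n/r_n\|_F$. Then*

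$$\lambda_n\ge\exp\int\log v\,d(\mu_E+\mu_F)\quad\text{for every }n,\qquad\liminf\lambda_n\ge S_ES_F. \tag{8}$$

*If $\lambda_n\to S_ES_F$, the conclusions of Proposition 1(a) hold.*

*Proof.* We may suppose that $\lambda_n<\infty$. After an arbitrarily small displacement, we may also suppose that $r_n$ has no zero or pole on $E\cup F$. Put $g_n=r_n/\Theta^n$, and multiply $r_n$ by a constant so that

$$v|g_n|\le1\ \text{ on }|\zeta|=1,\qquad v/|g_n|\le\lambda_n\ \text{ on }|\zeta|=R. \tag{9}$$

Let $d_n$ be the degree of $r_n$, and let $z_i$ and $p_i$ be its zeros and poles on the sphere. Formula (3) gives $\int U\,d(\mu_E-\mu_F)=-\log R$, and then

$$\langle\log|g_n|\rangle_1-\langle\log|g_n|\rangle_R=\sum_i\log|\Phi(z_i)|+\sum_i\log\frac R{|\Phi(p_i)|}+(n-d_n)\log R. \tag{10}$$

Every term on the right is nonnegative. Together with (9), this gives the first inequality in (8).

*Compactness.* Take a subsequence along which $\lambda_n\to\lambda<\infty$. We extract further subsequences without mention. By (9) and (10), the right-hand side of (10) is bounded, and $\log|g_n|$ is bounded in $L^1$ on both circles.

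In particular, there are boundedly many zeros in $|\zeta|\ge R^{1/3}$ and boundedly many poles in $|\zeta|\le R^{2/3}$. We can thus choose $\rho\in(R^{1/3},R^{2/3})$ and $\eta>0$ such that the ring $\big||\zeta|-\rho\big|\le2\eta$ contains no zero and no pole.

For $\big||\zeta|-\rho\big|\le\eta$ and $\xi$ outside this ring, the Green function of the annulus at $(\zeta,\xi)$ is at most $C\min\big(\log|\xi|,\log(R/|\xi|)\big)$. The Poisson-Jensen formula and (10) then show that $\log|g_n|$ is uniformly bounded for $\big||\zeta|-\rho\big|\le\eta$. Hence $g_n$ converges near $|\zeta|=\rho$ to a zero-free function $g$.

Let $N$ be the number of poles in $|\zeta|<\rho$, and $N'$ the number of zeros in $|\zeta|>\rho$. The winding number of $g_n$ on $|\zeta|=\rho$ is $-q$, where

$$q=(n-d_n)+N+N'\ge N .$$

We may assume that $N$ and $q$ are constant. We may also assume that these $N$ poles $\xi_{n,i}$ converge to points $\xi_i$, with $1\le|\xi_i|<\rho$.

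*Use of Lemma 1.* We remove the poles by setting

$$f_n=g_n\mathcal B_n,\qquad\mathcal B_n(\zeta)=\prod_{i=1}^N\frac{\zeta-\xi_{n,i}}{1-\overline{\xi_{n,i}}\,\zeta}.$$

The product $\mathcal B_n$ is unimodular on the unit circle and converges there almost everywhere. On $|\zeta|=\rho$ it has winding number zero, and $\langle\log|\mathcal B_n|\rangle_\rho=-\sum\log|\xi_{n,i}|$.

By the maximum principle, $f_n$ is uniformly bounded in $1\le|\zeta|\le\rho+\eta$. Let $f$ be a limit. Since $r_n\circ\iota=r_n$, we have $g_n\circ\iota=g_n\Lambda^{-n}$. Lemma 1 therefore applies, with $\kappa_n=\mathcal B_n/(\mathcal B_n\circ\iota)$.

The mean $\langle\log|f|\rangle_s$ is a convex function of $\log s$, with slope $-q$ at $s=\rho$. By Fatou's lemma, its limit as $s\downarrow1$ is at most $\langle\log|f|\rangle_1$. Thus

$$\langle\log|g|\rangle_\rho\le-\log S_E+\sum_{i=1}^N\log|\xi_i|-q\log\rho\le-\log S_E. \tag{11}$$

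The same argument on $F$, applied to $1/(\lambda_ng_n)$, gives

$$-\langle\log|g|\rangle_\rho-\log\lambda\le-\log S_F .$$

Adding the two inequalities yields $\lambda\ge S_ES_F$.

*The case of equality.* If $\lambda=S_ES_F$, all the above inequalities are equalities. Then $N=q=0$, $f=g$, and $|g|=\vartheta/v$ on the unit circle. Moreover, $\langle\log|g|\rangle_s=-\log S_E$ for $1\le s\le\rho$.

It follows that $g$ has no zero in $1<|\zeta|\le\rho$. Since $\log|g|$ is bounded above, it also tends to its boundary values in $L^1$. The corresponding statements hold on the side of $F$. Hence $|g|=|G_*|$, which proves the convergence in Proposition 1(a).

The zeros of $r_n$ therefore accumulate only on $E$, and its poles only on $F$. Also, $n^{-1}\log|r_n/r_n(\infty)|\to U$ in $D$. As $E\cup F$ has zero area, this identifies the limits of the counting measures. ∎

### The upper bound

**Lemma 3.** *Under the assumptions of Proposition 1,*

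$$\limsup e^{n(c_E+c_F)}Z_n(\tilde E,\tilde F;v_n)\le S_ES_F ,$$

*and Proposition 1(b) holds.*

*Proof.* We build a local model near each arc and glue it to a global one. The local models are weighted Faber transforms, as in [15, 21], or come from opening a lens, as in the Riemann-Hilbert method [7].

*Step 1: the amplitude.* The function $\vartheta$ is continuous and positive (for $C^{1,\alpha}$ arcs, see Step 3). Let $\varepsilon>0$. Let $C_0$ be the constant of Step 4, which does not depend on the choices made here, or $C_0=0$ for Theorem 1. Choose a real trigonometric polynomial $P_E$ such that

$$P_E\le\log(\vartheta/v),\qquad\langle P_E\rangle_1\ge-\log S_E-\varepsilon,$$

and such that $3ve^{P_E}\le e^{-C_0}$ at the two fixed points of $\iota$. Choose $P_F$ in the same way, and set

$$\log\lambda=-\langle P_E\rangle_1-\langle P_F\rangle_R\le\log(S_ES_F)+2\varepsilon .$$

There is a Laurent polynomial whose real part is $P_E$ on $|\zeta|=1$ and $-P_F-\log\lambda$ on $|\zeta|=R$. Its exponential $G$ satisfies

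$$v\big(|G|+|G\circ\iota|\big)\le1\ \text{ on }E,\qquad v\big(|G|^{-1}+|G\circ\iota|^{-1}\big)\le\lambda\ \text{ on }F. \tag{12}$$

The global model is $M_n=\Theta^nG$.

*Step 2: gluing.* Below we construct disjoint, piecewise smooth, positively oriented Jordan curves $\Gamma_E,\Gamma_F$ around $E$ and $F$, possibly passing through their endpoints. We also construct functions $A_n,B_n$, holomorphic on and inside $\Gamma_E,\Gamma_F$ respectively. The function $J_n$, defined as $A_n/M_n$ on $\Gamma_E$ and as $B_nM_n$ on $\Gamma_F$, will be Hölder continuous with positive real part. Put

$$\mathcal C_n(z)=\frac1{2\pi i}\Big(\oint_{\Gamma_E}-\oint_{\Gamma_F}\Big)\frac{\log J_n(s)}{s-z}\,ds,\qquad r_n=e^{-\mathcal C_n}\times\begin{cases}A_n&\text{inside }\Gamma_E,\\ 1/B_n&\text{inside }\Gamma_F,\\ M_n&\text{elsewhere.}\end{cases}$$

By the Plemelj formulas, $r_n$ has no jump, and it is bounded near the corners of the contours. Thus $r_n$ is rational. Its zeros lie inside $\Gamma_E$ and its poles inside $\Gamma_F$. Its winding number on a curve separating the two contours is $n$, so $r_n\in\mathcal R_n$.

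It remains to prove that

$$\|v_nr_n\|_{\tilde E}\le(1+o(1))\,e^{-nc_E}. \tag{13}$$

The same proof gives $\|v_n/r_n\|_{\tilde F}\le(\lambda+o(1))\,e^{-nc_F}$, and we then let $\varepsilon\to0$.

*Step 3: $C^{1,\alpha}$ arcs with $Q=0$.* Constant factors are irrelevant, so we take $M_n=\zeta^nG$. Fix $1<\rho_1<\rho_2<\rho_3$ close to $1$, let $\Gamma_E=\Psi(\{|\zeta|=\rho_2\})$, and set

$$A_n(z)=\frac1{2\pi i}\oint_{|\zeta|=\rho_3}\frac{\zeta^nG(\zeta)\,\Psi'(\zeta)}{\Psi(\zeta)-z}\,d\zeta .$$

Moving the contour to $|\zeta|=\rho_1$ gives $J_n=1+O((\rho_1/\rho_2)^n)$ on $\Gamma_E$. Hence $\mathcal C_n\to0$ uniformly on $E\cup F$.

To evaluate $A_n$ on $E$, place the endpoints of $E$ at $\pm1$. Write $\Psi=(T+1/T)/2$, with the branch for which $T=\infty$ when $\Psi=\infty$. The image of the unit circle under $T$ is a $C^{1,\alpha}$ Jordan curve. Indeed, if $E$ is given near $1$ by $z(s)=1+s\,p(s)$, then $u\mapsto u\sqrt{p(u^2)}$ has the Hölder continuous, nonzero derivative $z'(u^2)/\sqrt{p(u^2)}$.

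By the Kellogg-Warschawski theorem [14], $T$ is of class $C^{1,\alpha}$ up to the unit circle, with $T'\ne0$ (we may assume $\alpha<1$). Since $T\circ\iota=1/T$, the map $\iota$ is a $C^1$ diffeomorphism. For $z=\Psi(\zeta_0)\in E$,

$$\frac{\Psi'}{\Psi-z}=\frac{T'}{T-T(\zeta_0)}+\frac{T'}{T-T(\iota\zeta_0)}-\frac{T'}T=\frac1{\zeta-\zeta_0}+\frac1{\zeta-\iota\zeta_0}+\mathcal N(\zeta_0,\zeta),$$

where $|\mathcal N|\le C\big(|\zeta-\zeta_0|^{\alpha-1}+|\zeta-\iota\zeta_0|^{\alpha-1}\big)$.

The two polar terms contribute $M_n(\zeta_0)+M_n(\iota\zeta_0)+O(2^{-n})$ to $A_n(z)$. For the last term we move the contour to the unit circle. The functions $\mathcal N(\zeta_0,\cdot)$ form a compact subset of $L^1$, so the Riemann-Lebesgue lemma applies uniformly in $\zeta_0$. Hence $A_n=M_n+M_n\circ\iota+o(1)$ on $E$, and (13) follows from (12).

*Step 4: the setting of Theorem 2.* In the variable $t$ introduced after (5), put

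$$A_n=M_n(t)+M_n(1/t),\qquad\text{so that}\qquad J_n=1+\Lambda^n\,\frac{G(1/t)}{G(t)} .$$

The function $A_n$ is invariant under $t\mapsto1/t$, so it is holomorphic in $z$ near $E$. Let $\Gamma_E$ be the curve $t=e^{i\theta+\eta|\sin\theta|}$, with $\eta>0$ small and independent of $G$. In the $z$-plane it is a lens that meets $\tilde E$ only at the endpoints of $E$, and it does so transversally.

The zeros of $\psi'$ have finite order. For $|y|\le\eta|\sin\theta|$ we therefore have $\psi'(\theta-iy)=\psi'(\theta)(1+O(\eta))$. Integrating in $y$ gives

$$|\Lambda|\le\exp\big(-\tfrac12\eta\,|\sin\theta|\,\psi'(\theta)\big)\quad\text{on }\Gamma_E .$$

Consider the half $|\theta|\le\pi/2$ of the lens, which contains the endpoint $z_0$ given by $t=1$. The other half is treated in the same way. Let $p\ge1$ be the order of the zero of $\psi-\psi(0)$ at $0$, and put $\xi=n^{1/p}|\theta|$. Then

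$$|\Lambda|^n\le e^{-c\xi^p},\qquad|\Lambda^n-1|\le C\xi^p,\qquad\Big|\frac{G(1/t)}{G(t)}-1\Big|\le C_G\,n^{-1/p}\,\xi .$$

Fix a small $\xi_0>0$ and let $n\ge n_0(G)$. We obtain $|J_n-2|\le C\xi\le1/2$ for $\xi\le\xi_0$, and $|J_n-1|\le e^{-c\xi}$ for $\xi\ge\xi_0$. Thus $\operatorname{Re}J_n>0$, and with constants independent of $G$,

$$|\log J_n-\log2|\le C\xi\ \ \text{ for }\xi\le1,\qquad|\log J_n|\le Ce^{-c\xi}\ \ \text{ for all }\xi. \tag{14}$$

Consequently $\mathcal C_n\to0$ uniformly on the part of $\tilde E\cup\tilde F$ outside any neighborhood of the four endpoints.

For $z\in\tilde E$ and $s$ on the half lens, transversality gives $|s-z|\ge c(|s-z_0|+|z-z_0|)$. Also $|ds|/|s-z_0|\le C\,d\xi/\xi$. By (14), the Cauchy integral of $\log J_n-\mathbf 1_{\{\xi\le1\}}\log2$ over the half lens is bounded. The integral $\int_{\xi\le1}ds/(s-z)$ is bounded too, because the two ends of its path lie at comparable distances from $z$ and $\arg(s-z)$ has bounded variation along it. Hence $|\mathcal C_n|\le C_0$ on $\tilde E\cup\tilde F$ for $n\ge n_0(G)$, with $C_0$ independent of $G$.

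We can now check (13). On a small neighborhood of the endpoints, $2v|G|e^{C_0}\le1$ by Step 1, which gives the bound there. On the rest of $E$, it follows from (12) and $\mathcal C_n\to0$. On the rest of $\tilde E\setminus E$, the quantity $e^{nc_E}v_n|M_n|=v|G|e^{n(U-Q+c_E)}$ tends to zero uniformly.

*Step 5: the symmetric case.* Choose $P_F$ and $\Gamma_F$ as the reflections of $P_E$ and $\Gamma_E$. Then $M_n(z)M_n(-z)$ is constant, so the poles of $r_n$ are the negatives of its zeros. These zeros lie inside $\Gamma_E$, which can be taken as close to $E$ as we wish. For $r=\prod(z-\ell_j)/(z+\ell_j)$ we have $\|v_n/r\|_{\tilde F}=\|v_nr\|_{\tilde E}$. With Lemma 2, this proves Proposition 1(b). ∎

Lemmas 2 and 3 prove Theorems 1 and 2 and Proposition 1.

## 3 Optimal parameters in the non-overlapping case

Put $m=1/(2\sqrt\nu)$. With $x=\operatorname{Re}\omega(k)$, we have

$$\omega(k)=\omega_x:=x-\frac{im}x,\qquad k^2=x^2-\frac{m^2}{x^2}.$$

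Let $a=\operatorname{Re}\omega(k_{\min})$ and $X=\operatorname{Re}\omega(k_{\max})$, and note that $a^2>m$. For $b>a$, let $\mathbf K,\mathbf E$ be the complete elliptic integrals of modulus $\sqrt{1-a^2/b^2}$, and let $\mathbf K',\mathbf E'$ be those of modulus $a/b$. Define

$$\tau(x)=m\sqrt{\frac{(x^2-a^2)(b^2-x^2)}{(m^2+a^2x^2)(m^2+b^2x^2)}},\qquad\mathcal H(\tau)=-\frac{1+\tau}2\log\frac{1+\tau}2-\frac{1-\tau}2\log\frac{1-\tau}2,$$

$$W(a,b)=\exp\left(\frac b{\mathbf K}\int_a^b\frac{\mathcal H(\tau(x))\,dx}{\sqrt{(x^2-a^2)(b^2-x^2)}}\right). \tag{15}$$

**Theorem 3.** *Let $L=0$ and $k_{\max}<\infty$. Put $b=X$ and $\gamma=\pi\mathbf K'/\mathbf K$. For every $n\ge1$, the parameters*

$$\ell_j=x_j-\frac{im}{x_j},\qquad x_j=b\operatorname{dn}\Big(\frac{2j-1}{2n}\mathbf K,\ \sqrt{1-a^2/b^2}\Big),$$

*belong to $\mathcal A$ and satisfy*

$$e^{-n\gamma}\le\delta_n^*\le\delta_n(\ell_1,\dots,\ell_n)\le2e^{-n\gamma}. \tag{16}$$

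*Moreover, $e^{n\gamma}\delta_n^*\to W(a,b)$ as $n\to\infty$, this limit can be attained with parameters in $\mathcal A$, and $1.83<W(a,b)<2$.*

For $n=1$, it is shown in [9] that the formula of the real case survives in the complex case. The last assertion shows that the real constant 2 does not survive for large $n$. The proof rests on three lemmas. The first is special to the hyperbola.

**Lemma 4.** *For nonzero complex $x,y$,*

$$\frac{\omega_x-\omega_y}{\omega_x+\omega_y}=\frac{x-y}{x+y}\cdot\frac{xy+im}{xy-im}. \tag{17}$$

*In particular, for positive $x,y$, we have $|\delta(\omega_y,k)|=e^{-Lx}\,|x-y|/(x+y)$ when $\omega(k)=\omega_x$.*

*Proof.* We have $\omega_x\mp\omega_y=(x\mp y)\big(1\pm im/(xy)\big)$. When $xy$ is real, the last factor in (17) has modulus one. ∎

The equilibrium problem on the hyperbola is thus a real one. We solve it for a general $L$, in preparation for the next section.

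**Lemma 5.** *Let $L\ge0$ and $b>a$ satisfy $Lb(\mathbf K-\mathbf E)\le\pi$. Put*

$$\kappa=\frac{b(\pi+Lb\mathbf E)}{\mathbf K},\qquad d\sigma=\frac{(\kappa-Lx^2)\,dx}{\pi\sqrt{(x^2-a^2)(b^2-x^2)}},\qquad\gamma=\frac\pi{\mathbf K}\Big(\mathbf K'+\frac{Lb}2\Big). \tag{18}$$

*Then $\sigma$ is a probability measure with positive density on $(a,b)$, and*

$$V(z)=\int\log\Big|\frac{z-y}{z+y}\Big|\,d\sigma(y)$$

*is continuous and satisfies $V(x)-Lx=-\gamma$ on $[a,b]$. If $Lb(\mathbf K-\mathbf E)=\pi$, then $V(x)-Lx<-\gamma$ for $x>b$.*

*Proof.* The integrals over $(a,b)$ of $1$ and $x^2$ against $dx/\sqrt{(x^2-a^2)(b^2-x^2)}$ are $\mathbf K/b$ and $b\mathbf E$. Hence $\sigma$ has mass one. The assumption means that $\kappa\ge Lb^2$, so the density is positive. It lies in $L^{3/2}$, so $V$ is continuous.

Take the branch of the square root that behaves like $z^2$ at infinity. Then

$$\int\Big(\frac1{z-y}-\frac1{z+y}\Big)d\sigma(y)=L+\frac{\kappa-Lz^2}{\sqrt{(z^2-a^2)(z^2-b^2)}}. \tag{19}$$

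Indeed, both sides vanish at infinity, have the same jumps across $\pm[a,b]$, and have at most inverse square root singularities at the endpoints.

The real part of (19) equals $L$ on $(a,b)$, so $V-Lx$ is constant on $[a,b]$. Since $V(0)=0$, the negative of this constant is

$$\int_0^a\frac{(\kappa-Lx^2)\,dx}{\sqrt{(a^2-x^2)(b^2-x^2)}}=\frac{\kappa\mathbf K'}b-Lb(\mathbf K'-\mathbf E')=\gamma ,$$

by Legendre's relation $\mathbf E\mathbf K'+\mathbf E'\mathbf K-\mathbf K\mathbf K'=\pi/2$. If $\kappa=Lb^2$, then (19) is smaller than $L$ for $x>b$. ∎

**Lemma 6.** *For $E=\{\omega_x:a\le x\le b\}$ and $F=-E$, we have $\log R=2\pi\mathbf K'/\mathbf K$ and $W_E=W(a,b)\in(1.83,2)$.*

*Proof.* Take $\sigma$ and $V$ from Lemma 5 with $L=0$, and let

$$U(z)=\int\log\Big|\frac{z-\omega_y}{z+\omega_y}\Big|\,d\sigma(y).$$

By (17), $U(\omega_x)=V(x)+V(-im/x)$ for complex $x$. The second term vanishes when $x$ is real. Thus $U=-\pi\mathbf K'/\mathbf K$ on $E$, and $U=\pi\mathbf K'/\mathbf K$ on $F$. It follows that $U-\log|\Phi|$ is constant. This gives the value of $R$ and shows that $\mu_E$ is the image of $\sigma$.

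The fractions $\vartheta$ and $1-\vartheta$ are proportional to the normal derivatives of $U$ on the two sides of $E$. We may compute these in the variable $x$. By (19), they are

$$\frac\kappa{\sqrt{(x^2-a^2)(b^2-x^2)}}\pm\frac{\kappa m}{\sqrt{(m^2+a^2x^2)(m^2+b^2x^2)}} .$$

Hence $\vartheta=(1\pm\tau)/2$, and (4) gives (15).

With $s=x^2/a^2$ and $a^2>m$, we find for $a<x<b$ that

$$0<\tau^2\le\frac{s-1}{s(s+1)}\le(\sqrt2-1)^2 .$$

Since $\mathcal H$ is decreasing and $\mathcal H(\sqrt2-1)>\log1.83$, the bounds on $W$ follow. ∎

*Proof of Theorem 3.* The first inequality in (16) follows from (8), with $v=1$, and Lemma 6. Zolotarev's solution on a real interval satisfies

$$\max_{a\le x\le b}\ \prod_{j=1}^n\frac{|x-x_j|}{x+x_j}\le2e^{-n\pi\mathbf K'/\mathbf K}$$

(see [1, Section 3]), and Lemma 4 turns this into the last inequality in (16). The limit follows from Proposition 1(b) and Lemma 6, because $E\subset\mathcal A$. ∎

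## 4 Optimal parameters in the overlapping case

Now let $L>0$. The value $k_{\max}=\infty$ is allowed. The function

$$b\mapsto b(\mathbf K-\mathbf E)=\int_a^b\sqrt{\frac{b^2-x^2}{x^2-a^2}}\,dx$$

increases from $0$ to $\infty$. We define $b$ as the largest number in $(a,X]$ such that $Lb(\mathbf K-\mathbf E)\le\pi$, and we take $\sigma$ and $\gamma$ from (18). When $b<X$, the frequencies beyond $b$ are damped by the overlap and play no role in the optimization.

**Theorem 4.** *Let $L>0$ and $k_{\min}<k_{\max}\le\infty$. For every $n\ge1$, the parameters*

$$\ell_j=x_j-\frac{im}{x_j},\qquad\sigma([x_j,b])=\frac{2j-1}{2n},$$

*belong to $\mathcal A$ and satisfy*

$$e^{-n\gamma}\le\delta_n^*\le\delta_n(\ell_1,\dots,\ell_n)\le\frac1{\sinh(n\gamma)}. \tag{20}$$

*Moreover, $e^{n\gamma}\delta_n^*\to W(a,b)$ as $n\to\infty$, and this limit can be attained with parameters in $\mathcal A$.*

Thus, for all values of $\nu$, $L$, $k_{\min}$ and $k_{\max}$, the least number of solves that reduces the error by a factor $\varepsilon$ lies between $\gamma^{-1}\log(1/\varepsilon)$ and $\lceil\gamma^{-1}\operatorname{arsinh}(1/\varepsilon)\rceil$.

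*Proof.* We first prove the lower bound and the limit, then the bound for the explicit parameters.

Suppose that $X<\infty$. Take

$$\tilde E=\{\omega_x:a\le x\le X\},\qquad\tilde F=-\tilde E,\qquad Q(z)=L|\operatorname{Re}z|,\qquad v=1,$$

and let $\sigma_E$ be the image of $\sigma$. By Lemmas 4 and 5, the assumptions of Theorem 2 hold with $E=\{\omega_x:a\le x\le b\}$ and $c_E=c_F=\gamma$. The lower bound in (20) follows from (8). The limit follows from Proposition 1(b) and Lemma 6.

If $X=\infty$, we apply this to the arc truncated at some $X_0>\max(b,\gamma/L)$. For $\omega,\ell\in\mathcal A$ we have $|\omega-\ell|\le|\omega+\ell|$. The discarded frequencies therefore contribute at most $e^{-nLX_0}=o(e^{-n\gamma})$.

By Lemma 4, it remains to bound $e^{-nLx}|r(x)|$ on $[a,X]$, where $r(z)=\prod(z-x_j)/(z+x_j)$. In the first quadrant, define

$$\phi(z)=\int_b^z\frac{(\kappa-Ls^2)\,ds}{\sqrt{(s^2-a^2)(s^2-b^2)}},\qquad\text{so that}\qquad\operatorname{Re}\phi=V-L\operatorname{Re}z+\gamma .$$

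Put $\beta=\sqrt{\kappa/L}\ge b$. The function $\phi$ sends $0,a,b,\beta$ to $\gamma+i\pi,\ i\pi,\ 0,\ \phi(\beta)$. Here $0\le\phi(\beta)<\gamma$, because $V<0$ on the positive axis. It sends $(\beta,\infty)$ onto $(-\infty,\phi(\beta))$, and the positive imaginary axis onto $\gamma+i(-\infty,\pi)$.

Thus $\phi$ is the Schwarz-Christoffel map of the quadrant onto the union of the rectangle $(0,\gamma)+i(0,\pi)$, the quadrant $\{\operatorname{Re}\phi<\gamma,\ \operatorname{Im}\phi<0\}$, and the segment $(\phi(\beta),\gamma)$ that joins them. The preimage of this segment is an arc $\mathcal T$ running from $\beta$ to the imaginary axis. Let $\mathcal O$ be the bounded region enclosed by $\mathcal T$, its conjugate $\overline{\mathcal T}$, and the imaginary axis. Extend $\phi$ by $\phi(\bar z)=\overline{\phi(z)}$.

The function $\cosh n\phi$ is real on $(0,\beta)$, so by reflection it is holomorphic in $\mathcal O$. Its zeros there are exactly the $x_j$, and they are simple. Hence

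$$H=\log|r|-nV-\mathbf 1_{\mathcal O}\,\log|1+e^{-2n\phi}|$$

is bounded and harmonic in the right half-plane, away from $\mathcal T\cup\overline{\mathcal T}$.

On these two arcs, $\varrho=\log(1+e^{-2n\phi})$ is real. It lies in $(0,\log2]$ and decreases from $\beta$ towards the imaginary axis. Introduce the double layer potential

$$\mathcal D(z)=\frac1{2\pi}\int_{\overline{\mathcal T}\cup\mathcal T}\varrho(s)\,d_s\arg\frac{s-z}{s+\bar z},$$

where the path is oriented positively around $\mathcal O$. It is bounded and vanishes on the imaginary axis, except possibly at the two ends of the path.

By the Plemelj formulas, $H+\mathcal D$ is harmonic across the arcs, and the point $\beta$ is a removable singularity. On the imaginary axis, $|r|=1$, $V=0$ and $\operatorname{Re}\phi=\gamma$. The maximum principle gives

$$H+\mathcal D\le-\log(1-e^{-2n\gamma}). \tag{21}$$

For real $x>0$, symmetry gives

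$$\mathcal D(x)=\frac1\pi\int_{\mathcal T}\varrho\,d\varphi,\qquad\varphi(s)=\arg\frac{s-x}{s+x}\in[0,\pi].$$

Since $\varrho$ is positive and decreasing, integration by parts yields $\mathcal D(x)\ge-\varrho(\beta)\varphi(\beta)/\pi$. There are two cases.

- If $x<\beta$, then $\varphi(\beta)=0$, so $\mathcal D(x)\ge0$. Moreover, $|1+e^{-2n\phi(x)}|\le2$.
- If $x>\beta$, then $\mathcal D(x)\ge-\log2$, and $x\notin\mathcal O$.

In both cases, and by continuity at $x=\beta$, (21) gives

$$|r(x)|\le\frac{2e^{nV(x)}}{1-e^{-2n\gamma}} .$$

As $V(x)-Lx\le-\gamma$ on $[a,X]$, this proves (20). ∎

Two further consequences follow from the same results.

First, by Lemma 4, parameters $\omega_y$ with $y>0$ lead to a problem on a real interval, where $W_E=2$. By (8), no such choice beats $(2+o(1))e^{-n\gamma}$. The explicit parameters of Theorems 3 and 4 are therefore asymptotically the best of this form. They exceed the true optimum by the asymptotic factor $2/W\in(1,1.1)$, and the true optimum requires leaving the hyperbola.

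Second, the product $\prod(\om_{}ega-\ell_j)/(\omega+\ell_j)$ also describes a single rational transmission condition, with Robin and Ventcel conditions as the cases $n=1$ and $n=2$. The overlap factor then appears only once. For $k_{\max}<\infty$ and $b=X$, we apply Proposition 1(b) with $Q=0$ and $v=e^{-L|\operatorname{Re}z|}$. Since $\int\operatorname{Re}z\,d\mu_E=\pi b/(2\mathbf K)$, the best factor per solve is asymptotic to

$$W(a,b)\,\exp\Big(-\frac\pi{\mathbf K}\Big(n\mathbf K'+\frac{Lb}2\Big)\Big).$$

## 5 Numerical illustration

We evaluate the formulas above with the data used in [9]: $\nu=1$, $k_{\min}=1$, $h=\pi/80$ and $k_{\max}=\pi/h$, so that $a\approx1.099$. The values refer to problem (2); no discrete computation is involved.

| | $b$ | $\gamma$ | $W$ | least $n$ with $\delta_n^*\le10^{-8}$ |
|---|---|---|---|---|
| $L=0$ | $80.0$ | $0.870$ | $1.99$ | $22$ |
| $L=h$ | $23.3$ | $1.435$ | $1.99$ | $13$ or $14$ |

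For $L=0$, the best single parameter of [9] gives $\delta_1^*\approx0.786$ and needs 77 solves for the same reduction. The explicit parameters need 22, and by (16) no sequence of complex parameters succeeds with 21.

Finally, let $h\to0$, with $\nu$ and $k_{\min}$ fixed. Then $\mathbf K=\log(4b/a)+o(1)$, $\mathbf E\to1$ and $\mathbf K'\to\pi/2$. We have $b\sim\pi/h$ for $L=0$, and $b\sim\pi/(h|\log h|)$ for $L=h$. In both cases,

$$\gamma\sim\frac{\pi^2}{2|\log h|}.$$

An overlap of one mesh cell improves the factor of a single parameter from $1-O(h^{1/2})$ to $1-O(h^{1/3})$ [9], but it does not change the leading term of the optimal rate.

## References

[1] B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.*, 38:1227–1248, 2017.

[2] J.-D. Benamou. A domain decomposition method with coupled transmission conditions for the optimal control of systems governed by elliptic partial differential equations. *SIAM J. Numer. Anal.*, 33:2401–2416, 1996.

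[3] J.-D. Benamou and B. Després. A domain decomposition method for the Helmholtz equation and related optimal control problems. *J. Comput. Phys.*, 136:68–82, 1997.

[4] D. Bennequin, M. J. Gander, and L. Halpern. A homographic best approximation problem with application to optimized Schwarz waveform relaxation. *Math. Comp.*, 78:185–223, 2009.

[5] B. Buchecker, B. Eichinger, O. Rubin, and A. Wennman. Chebyshev polynomials on a Jordan arc. Preprint.

[6] J. S. Christiansen, B. Simon, and M. Zinchenko. Widom factors and Szegő-Widom asymptotics, a review. In *Toeplitz Operators and Random Matrices*. Birkhäuser, 2022.

[7] P. Deift. *Orthogonal Polynomials and Random Matrices: A Riemann-Hilbert Approach.* Courant Lecture Notes 3, 1999.

[8] B. Delourme and L. Halpern. A complex homographic best approximation problem. Application to optimized Robin-Schwarz algorithms, and optimal control problems. *SIAM J. Numer. Anal.*, 59, 2021.

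[9] B. Delourme, L. Halpern, and B. T. Nguyen. Optimized Schwarz methods for elliptic optimal control problems. In *Domain Decomposition Methods in Science and Engineering XXIV*. Springer, 2018.

[10] V. Dolean, M. J. Gander, and A. Kyriakis. Closed form optimized transmission conditions for complex diffusion with many subdomains. arXiv:2204.09754.

[11] J. Douglas, Jr. and C.-S. Huang. An accelerated domain decomposition procedure based on Robin transmission conditions. *BIT*, 37:678–686, 1997.

[12] M. J. Gander and G. H. Golub. A non-overlapping optimized Schwarz method which converges with arbitrarily weak dependence on $h$. In *Proceedings of the 14th International Conference on Domain Decomposition Methods*, 2003.

[13] A. A. Gonchar. Zolotarev problems connected with rational functions. *Math. USSR-Sb.*, 7:623–635, 1969.

[14] Ch. Pommerenke. *Boundary Behaviour of Conformal Maps.* Springer, 1992.

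[15] D. Rubin, A. Townsend, and H. Wilber. Bounding Zolotarev numbers using Faber rational functions. *Constr. Approx.*, 56:207–232, 2022.

[16] E. B. Saff and V. Totik. *Logarithmic Potentials with External Fields.* Springer, 1997.

[17] G. Starke. Near-circularity for the rational Zolotarev problem in the complex plane. *J. Approx. Theory*, 70:115–130, 1992.

[18] J.-P. Thiran and C. Detaille. Chebyshev polynomials on circular arcs in the complex plane. In *Progress in Approximation Theory*. Academic Press, 1991.

[19] L. N. Trefethen and H. D. Wilber. Computation of Zolotarev rational functions. arXiv:2408.14092.

[20] C. Visser. A simple proof of certain inequalities concerning polynomials. *Indag. Math.*, 7, 1945.

[21] H. Widom. Extremal polynomials associated with a system of curves in the complex plane. *Adv. Math.*, 3:127–232, 1969.
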